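# Nearly-Linear Weak Regret for Arbitrary Streams of Best-Arm Requests in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work shows that one dueling bandit algorithm can be nearly optimal both for weak *Regret Minimization* (RM) and for *Best Arm Identification* (BAI) on a fixed set of arms. A recommender, however, serves a stream of requests, each with its own candidate set. We study an unbounded, adversarial stream of subsets of $N$ totally ordered arms. The learner must identify the best arm of every subset, and may compare arms only inside the current subset. Storing every resolved pair gives weak regret quadratic in $N$. We prove that the optimal total weak regret is

$$N(\log N)^{2-o(1)}/\Delta^2,$$

where $\Delta$ is the global minimum gap. Our algorithm does not know $\Delta$, answers all requests correctly with probability at least $1-\delta$, and has nearly optimal worst-case sample complexity. Its expected weak regret is $O(N\log^2N/\Delta^2)$, regardless of $\delta$ and of the number and sizes of the requests. A polynomial-time variant attains $O(N\log^4N/\Delta^2)$. Conversely, every learner can be forced to incur $\Omega(N(\log N/\log\log N)^2/\Delta^2)$, which is asymptotically more than the cost of sorting all the arms.

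**KEYWORDS:** dueling bandits, weak regret, best arm identification, changing candidate sets

## 1 INTRODUCTION

Preference-based systems learn by showing two items and observing which one is chosen. Two costs matter. The system should rarely show a pair that omits the best available item, which is the objective of weak RM. It should also determine that item from few comparisons, which is the objective of BAI.

Ma, Ding, Zhang and Zhou [14] showed that these objectives are nearly compatible. A duel containing the best arm incurs no weak regret, so the work of certifying that arm is free. Wang and Ding [21] subsequently made both guarantees linear in the number of arms.

These results concern one candidate set. In their motivating applications, each query or change of inventory produces a new subset of a common catalogue. Solving each request afresh makes regret grow with the number of requests. Storing every resolved pair caps it at $\widetilde O(N^2/\Delta^2)$, and we know of no earlier subquadratic bound. The learner cannot sort the catalogue in advance, because it may show only items eligible for the current request. Indeed, some streams require a quadratic number of duels. This raises the following question:

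*Can a learner certify the best arm of every request while omitting that arm from only a nearly linear number of duels in total?*

We answer it positively and determine the optimal regret up to a factor $O((\log\log N)^2)$.

| Method | Total weak regret |
|---|---|
| Store every resolved pair | $\widetilde O(N^2/\Delta^2)$ |
| Theorem 3.6 | $O(N\log^2N/\Delta^2)$ |
| Theorem 3.7 (polynomial time) | $O(N\log^4N/\Delta^2)$ |
| Every learner (Theorem 4.1) | $\Omega(N(\log N/\log\log N)^2/\Delta^2)$ |

We first reduce the problem to a noise-free game, in which the learner lists the candidates and pays for the position of the best one. The main step is a structural argument for this game. Whenever a long block of wrong candidates precedes the best arm, one of two things is true. Either sorting the block makes progress on a constant fraction of its arms, or the order of a sparse set of landmark arms would have ruled out most of it. The learner may never be allowed to compare these landmarks, so it learns their order indirectly by weighted voting.

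## 2 PROBLEM FORMULATION

There are $N\ge2$ arms. Arm $u$ wins a duel against $v$ with probability $p_{u,v}=1-p_{v,u}$, independently of the past.

**Assumption 1 (Total order).** There is an unknown total order $\succ$ on $[N]$ such that the *global minimum gap* $\Delta:=\min_{u\succ v}(p_{u,v}-1/2)$ is positive.

No further relation among the probabilities is assumed.

**The learning procedure.** For $t=1,2,\ldots$:

1. An adversary presents a nonempty request $S_t\subseteq[N]$. Its choice may depend on the hidden order and on the entire past.
2. The learner performs duels within $S_t$, one at a time, until it decides to stop.
3. The learner answers with an arm of $S_t$.

Let $a_t^*$ be the best arm of $S_t$.

**Objective 1: Regret Minimization.** The weak regret $R_w$ counts the duels, over the whole stream, that do not contain the current $a_t^*$.

**Objective 2: Best Arm Identification.** For $\delta\in(0,1/4]$, a learner is *$\delta$-correct* if, with probability at least $1-\delta$, it answers $a_t^*$ for every $t$. We write $\tau_t$ for the number of duels spent on request $t$.

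Throughout, $\ell=\lceil\log_2N\rceil$ and $L=20\ell$. All implied constants are universal.

## 3 PROPOSED APPROACH

We first solve one request given a list of its arms. We then reduce the stream to the choice of these lists, and finally construct the lists. Proofs are in Appendix A.

### 3.1 One request: paying for the position of the best arm

Algorithm 1 uses a guess $\gamma\le1/4$ for the gap. Its scan is a winner-stays procedure [3] in which the champion holds a budget, an idea used by Assadi and Wang [1]. The separation of search from verification follows Karnin [10].

> **Algorithm 1: Scan and Verify**
>
> **Input:** a list $u_1,\ldots,u_n$ of a set $U$, with $n\ge2$; a guess $\gamma$; a confidence parameter $\eta\in(0,1)$.
>
> **Scan.** Make $u_1$ the champion, with credit $L/\gamma$. In pass $r=1,\ldots,\lceil\log_2n\rceil+L$, call $u_1,\ldots,u_{\min(2^r,n)}$ in turn.
> - If the called arm is the champion, add $1/\gamma$ to its credit.
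> - Otherwise, give it credit $1/\gamma$ and duel it repeatedly against the champion. The winner of each duel gains $1-\gamma$ and the loser loses $1+\gamma$. Dismiss the first arm whose credit becomes nonpositive. The other arm is the champion and keeps its credit.
>
> **Verify.** Let $w$ be the final champion. In round $m=1,\ldots,\lceil(L+2\ln(1/\eta))/\gamma^2\rceil$, duel $w$ once against every other arm of $U$. Let $D_v(m)$ be its wins minus its losses against $v$ in these rounds. **Abort** as soon as some $D_v(m)\le4\gamma m-L/\gamma$. If this never happens, **accept** $w$.

Let $c=u_\pi$ be the best arm of $U$. Call $U$ *wide* if $p_{c,v}\ge1/2+\gamma$ for all $v\in U\setminus\{c\}$.

**Lemma 3.1.** *Algorithm 1 has the following properties.*

*(a) It always uses $O(n(\ell+\log(1/\eta))/\gamma^2)$ duels. In expectation, $O(n\ell/\gamma^2)$ of them omit $c$.*

*(b) It accepts an arm other than $c$ with probability at most $\eta N^{-10}$. If $U$ is not wide, the same bound holds for accepting any arm.*

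*(c) If $U$ is wide, the expected number of duels omitting $c$ is $O\big(((\pi+\ell)\mathbf 1_{\{\pi\ge2\}}+N^{-5})/\gamma^2\big)$.*

*(d) If $3\gamma\le\Delta$, it accepts $c$ with probability at least $1-N^{-10}$.*

### 3.2 A stream reduces to a noise-free listing game

The *listing game* has a fixed hidden order and at most $N^2$ rounds. The adversary may end it after any round. In each round:

1. The adversary presents a set $U$.
2. A *listing rule* lists $U$ and marks some disjoint *blocks* of consecutive entries.
3. The best arm $c$ is revealed, and $c\succ v$ is recorded for all other $v\in U$. A block is *missed* if $c$ is listed after it.
4. With probability $1/\ell$, independently of the past, all missed blocks are *sorted*: their internal orders are revealed and recorded.

If $c$ has position $\pi$, the round costs $(\pi+\ell)\mathbf 1_{\{\pi\ge2\}}$. To implement the last step under noise, we use a known insertion routine.

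**Proposition 3.2 (Attempting-Insertion; Ren, Liu and Shroff [16]).** *Given a correctly sorted list of at most $N$ arms, another arm, and parameters $\gamma,\beta$, there is a routine that stops after $O(\gamma^{-2}\log(N/\beta))$ duels among these arms. With probability at least $1-\beta$, it inserts the arm correctly or reports "unsure". If $\gamma\le\Delta$, it inserts the arm correctly with probability at least $1-\beta$.*

> **Algorithm 2: Reduction to a listing rule**
>
> Perform runs $s=2,3,\ldots$, with $\gamma=2^{-s}$ and $\eta=\delta2^{-s}$. Each run starts with no records and a fresh copy of the rule. When a run aborts, the next run starts on the same request.
>
> On request $S$:
> 1. Let $U$ consist of the arms of $S$ with no *certified* loss to another arm of $S$. If $|U|\le1$, answer its element (any arm of $S$ if $U$ is empty). Otherwise call the request *open* and continue.
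> 2. Obtain a list of $U$ from the rule and run Algorithm 1. If it aborts, abort the run.
> 3. For the accepted arm $w$, certify and record $w\succ v$ for all other $v\in U$. Report $w$ to the rule as the best arm.
> 4. With probability $1/\ell$, sort each missed block by successive insertions with $\beta=N^{-10}$. Abort on "unsure". Record the resulting orders, but do not certify them.
> 5. Answer $w$.
>
> If its records ever contain a cycle, the run uses arbitrary lists without blocks from then on.

Uncertified records affect only the lists. Their accuracy therefore need not depend on $\delta$.

**Theorem 3.3.** *Suppose that the listing rule has expected total cost at most $\Phi$ against every adversary. Let $\Lambda=\log(N/(\delta\Delta))$. Then Algorithm 2 is $\delta$-correct, and*

$$\mathbb E[R_w]=O\!\left(\frac{\Phi+N\ell}{\Delta^2}\right),$$

$$\mathbb E\Big[\sup_t\frac{\tau_t}{|S_t|}\Big]=O\!\left(\frac{\Lambda}{\Delta^2}\right),\qquad \mathbb E\Big[\sum_t\tau_t\Big]=O\!\left(\frac{N^2\Lambda}{\Delta^2}\right).\tag{1}$$

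### 3.3 A listing rule with nearly linear cost

Write $\succ_G$ for the transitive closure of the recorded relations. The *candidates* are the arms of $U$ that are maximal in $U$ under $\succ_G$. They are pairwise incomparable under $\succ_G$, and they include $c$.

**Experts.** An expert is a possibly empty sequence $\sigma=(v_1,\ldots,v_m)$ of distinct arms, called *landmarks*. It represents the guess $v_1\prec\cdots\prec v_m$. The *ceiling* of an arm is

$$h_\sigma(u)=\min\{r:v_r\succeq_Gu\},\qquad\min\emptyset=\infty.$$

The expert ranks arms by decreasing ceiling, breaking ties by index. Ceilings are evaluated at the start of the round.

**Aggregation.** We combine the experts' rankings using a theorem from social choice. It applies to rational weights by duplicating voters.

**Proposition 3.4 (Charikar et al. [2]).** *For every finite collection of rankings of at least six alternatives, there are six alternatives such that each other alternative is placed above all six by less than half of the rankings.*

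> **Algorithm 3: Landmark listing**
>
> For each level $i\ge10$, let $k_i=192\,\ell\,2^i$. Each level has its own expert weights. An expert with $m$ landmarks starts with weight $(2N)^{-m}$.
>
> 1. List first an arm that is the best of $U$ in the largest number of linear extensions of $\succ_G$.
> 2. For $i=10,11,\ldots$, as long as more than $k_i$ candidates are unlisted, append a block of $k_i$ candidates. Form it by $k_i/6$ successive applications of Proposition 3.4 to the still unlisted candidates, using the level-$i$ weights.
> 3. Append the remaining candidates, and then the rest of $U$.
> 4. If the level-$i$ block is missed, say that an expert *fails* when it ranks more than $k_i/24$ members of that block above $c$. Halve the level-$i$ weight of every failing expert.

**Theorem 3.5.** *Algorithm 3 has expected total cost $O(N\ell^2)$.*

The proof uses the fact that two sorted blocks share at most one arm. Once an arm is known to lie below $j$ previously incomparable arms, each lying below $j$ arms of an earlier block, it has at least $j^2/2$ known superiors. A very sparse landmark set is then likely to contain one of them. This quadratic gain makes the costs of the levels summable.

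Theorems 3.3 and 3.5 together give our main result.

**Theorem 3.6.** *There is a $\delta$-correct learner that does not know $\Delta$, satisfies (1), and on every stream has*

$$\mathbb E[R_w]=O\!\left(\frac{N\log^2N}{\Delta^2}\right).$$

**Remark 1 (Both objectives).** For $\Delta\le1/4$, the bounds (1) are optimal in the worst case, up to replacing $\Lambda$ by $\log(1/\delta)$. A single request of size $n$ can require $\Omega(n\Delta^{-2}\log(1/\delta))$ duels [5, 21].

For the total, let all gaps equal $\Delta$ and request every pair $\{u,v\}$ with $u$ in the better half and $v$ in the worse half. Placing $u$ and $v$ at the boundary between the halves and exchanging them reverses this pair and no other requested pair. The standard change of measure [11, Lemma 1] then forces $\Omega(\Delta^{-2}\log(1/\delta))$ expected duels on each of the $\lfloor N^2/4\rfloor$ pairs.

Algorithm 3 takes exponential time. Replacing its weights by volumes of convex bodies gives an efficient rule.

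**Theorem 3.7.** *There is a randomized listing rule that takes time polynomial in $N$ per round and has expected total cost $O(N\ell^4)$. With this rule, Algorithm 2 satisfies (1) and has $\mathbb E[R_w]=O(N\log^4N/\Delta^2)$.*

## 4 LOWER BOUND

With unrestricted access, all arms can be sorted at constant confidence in $O(N\log N/\Delta^2)$ duels [5]. No learner achieves weak regret of this order on all streams.

**Theorem 4.1.** *Let $N$ be sufficiently large and $\Delta\in(0,1/2]$. Consider any learner that answers each request correctly with probability at least $3/4$. The learner may know $\Delta$. There are an instance with all gaps equal to $\Delta$ and a finite stream, fixed in advance, on which*

$$\mathbb E[R_w]=\Omega\!\left(\frac N{\Delta^2}\Big(\frac{\log N}{\log\log N}\Big)^2\right).$$

**Remark 2.** The hard requests have only $k=\Theta(\log N/\log\log N)$ arms. The values of these arms are uncertain at $k$ different scales, so comparing two losing arms reveals only that neither is the winner. The bound includes the noise-free case $\Delta=1/2$.

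## 5 RELATED WORK

**Weak regret on a fixed set.** Chen and Frazier [3] obtained horizon-independent weak regret with Winner Stays. Saad et al. [17] obtained linear dependence on $N$ assuming only a Condorcet winner.

**Identification from comparisons.** Feige et al. [5] studied noisy maximum finding and sorting. Instance-dependent bounds for one Condorcet winner appear in [15, 18]. Scarlett et al. [20] identify the best arms of overlapping groups, with numerical rewards and groups known in advance. The set-maxima problem also specifies its sets in advance, and allows arbitrary comparisons. The random samples in the set-maxima algorithm of Goddard et al. [7] are a precedent for our landmarks.

**Joint objectives and changing sets.** The joint guarantees of [14, 21] are the closest to ours and concern one request. Saha and Gaillard [19] let the available set change after every duel and charge for both displayed arms; see also [6]. They prove a lower bound of order $\sum_{u\succ v}\log T/(p_{u,v}-1/2)$, which has quadratically many terms. Our model differs in its loss and in letting the learner finish each request.

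**Techniques.** Step 1 of Algorithm 3 is halving over linear extensions, as in Goldman, Rivest and Schapire [8]. Step 4 is weighted majority [12]. The potential behind Theorem 3.7 is related to the entropy potential of Kahn and Kim [9].

## 6 CONCLUSION

Under a total order, an arbitrary stream of best-arm requests can be answered with nearly linear total weak regret and nearly optimal worst-case sample complexity. The optimal power of $\log N$ in the regret is two.

A factor $O((\log\log N)^2)$ remains between our bounds, and the polynomial-time rule loses two further logarithms. The constants are large, and we make no empirical claims. Our upper bounds depend on the global gap and do not cover requests that end before the learner answers.

## REFERENCES

[1] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

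[2] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. *STOC*, 2025. arXiv:2411.03390.

[3] B. Chen and P. I. Frazier. Dueling bandits with weak regret. *ICML*, 2017.

[4] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[6] P. Gaillard, A. Saha, and S. Dan. One arrow, two kills: a unified framework for achieving optimal regret guarantees in sleeping bandits. *AISTATS*, 2023.

[7] W. Goddard, C. Kenyon, V. King, and L. J. Schulman. Optimal randomized algorithms for local sorting and set-maxima. *SIAM J. Comput.*, 1993.

[8] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *SIAM J. Comput.*, 1993.

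[9] J. Kahn and J. H. Kim. Entropy and sorting. *J. Comput. Syst. Sci.*, 1995.

[10] Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.

[11] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[12] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.

[13] L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.*, 2006.

[14] L. Ma, Y.-X. Ding, Z.-Y. Zhang, and Z.-H. Zhou. Achieving nearly-optimal regret and sample complexity in dueling bandits with applications in online recommendations. *KDD*, 2025.

[15] A. Maiti, R. Boczar, K. Jamieson, and L. J. Ratliff. Near-optimal pure exploration in matrix games: a generalization of stochastic bandits & dueling bandits. *AISTATS*, 2024.

[16] W. Ren, J. Liu, and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019. arXiv:1909.03194.

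[17] E. M. Saad, A. Carpentier, T. Kocák, and N. Verzelen. On weak regret analysis for dueling bandits. *NeurIPS*, 2024.

[18] E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

[19] A. Saha and P. Gaillard. Dueling bandits with adversarial sleeping. *NeurIPS*, 2021.

[20] J. Scarlett, I. Bogunovic, and V. Cevher. Overlapping multi-bandit best arm identification. *ISIT*, 2019.

[21] P. Wang and Y.-X. Ding. Tree-guided identify-then-exploit: a unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.

# Supplementary Materials

## A ANALYSIS

### A.1 Proof of Lemma 3.1

We use Hoeffding's lemma: if $Y\in\{-1,1\}$ has mean at least $\mu$, then $\mathbb Ee^{-\lambda Y}\le e^{-\lambda\mu+\lambda^2/2}$ for $\lambda\ge0$. Note also that $e^{-L/2}\le N^{-10}$.

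**Length of the scan.** Add up all credits, including the final credits of dismissed arms. Each duel lowers this sum by $2\gamma$. Each dismissal leaves a credit of at least $-2$, and all other credits are positive. Hence the first $x$ calls generate at most

$$\frac{(L+x)/\gamma+2x}{2\gamma}\le\frac{L+x}{\gamma^2}\tag{2}$$

duels. There are at most $(L+3)n$ calls, so the scan uses $O(n\ell/\gamma^2)$ duels.

**Verification.** Suppose that $p_{w,v}<1/2+\gamma$ for some $v\in U\setminus\{w\}$. This holds whenever $w\ne c$ or $U$ is not wide. For $m\ge L/\gamma^2$, surviving round $m$ requires $D_v(m)>3\gamma m$, whereas $\mathbb ED_v(m)<2\gamma m$. This has probability at most $e^{-\gamma^2m/2}$. So verification lasts $O(\ell/\gamma^2)$ rounds in expectation and accepts with probability at most $\eta e^{-L/2}$. If $w=c$, no verification duel omits $c$. This proves (a) and (b).

**The scan on a wide set.** Let $m$ be the number of calls of $c$ so far. Let $X$ be its credit, taken as zero when $c$ is neither champion nor challenger. Consider

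$$Z=\exp(2m-2\gamma X).$$

A call leaves $Z$ unchanged. A duel involving $c$ changes $X$ by $Y-\gamma$, where $\mathbb EY\ge2\gamma$, so it does not increase $Z$ in expectation. Resetting a nonpositive credit to zero does not increase $Z$. Thus $Z$ is a nonnegative supermartingale, and Ville's maximal inequality applies.

If $\pi=1$, then $Z$ starts at $e^{-2L}$. With probability at least $1-e^{-2L}$, the arm $c$ is never dismissed and every duel contains it.

If $\pi\ge2$, then $Z$ starts at $1$. The probability that $c$ is dismissed at any time after its $m$-th call is at most $e^{-2m}$. It is called in every pass from $r_0=\lceil\log_2\pi\rceil$ onward, and the first $r_0+m-1$ passes contain at most $2^{m+1}\pi$ calls. By (2), the expected number of scan duels omitting $c$ is at most

$$\sum_{m\ge1}e^{-2(m-1)}\,\frac{L+2^{m+1}\pi}{\gamma^2}=O\!\left(\frac{\pi+\ell}{\gamma^2}\right).$$

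Since $c$ is called at least $L$ times, $\mathbb P(w\ne c)\le e^{-2L}$ in both cases. The bounds on scan length and verification now give (c).

Finally, suppose that $3\gamma\le\Delta$ and $w=c$. Each process $\exp(-4\gamma(D_v(m)-4\gamma m))$ is a supermartingale, so verification aborts with probability at most $Ne^{-4L}$. Adding $e^{-2L}$ proves (d). ∎

### A.2 Proof of Theorem 3.3

Fix a run and condition on everything before it. A completed open request certifies $|U|-1$ pairs that had no certificate in either direction. At most one request is aborted. Therefore

$$\sum_{\text{open requests}}|U|\le2\binom N2+N=N^2.\tag{3}$$

In particular, there are at most $N^2$ open requests. By Lemma 3.1(a) and Proposition 3.2, each uses at most

$$O\big(|U|(\ell+\log(1/\eta))/\gamma^2\big)\tag{4}$$

duels.

**Correctness.** By Lemma 3.1(b), the run issues a false certificate with probability at most $\eta N^{-8}$. If all certificates are true, then $a_t^*\in U$ at every request and all answers are correct. Summing over runs bounds the error probability by $\delta$.

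**Regret of one run.** We show that the expected regret is $O((\Phi+N\ell)/\gamma^2)$, even when $\gamma$ is too large.

By (3) and (4), the event of a false certificate contributes $O(1/\gamma^2)$, since $\eta\log(1/\eta)\le1$. It therefore suffices to count duels omitting the best arm of $U$. Given the past, any open request contributes $O(N\ell/\gamma^2)$ such duels in expectation, including its sorting duels.

Call an open request *clean* if all earlier records of the run are true. There are three cases.

- *The request is not clean.* A false record occurs with probability at most $N^2(N^{-10}+N^{-9})$. These requests contribute $O(N^{-4}\ell/\gamma^2)$ in total.
- *The set $U$ is not wide.* Each such request aborts the run with conditional probability at least $1/2$. Their expected number is at most two, so they contribute $O(N\ell/\gamma^2)$.
- *The request is clean and $U$ is wide.* Lemma 3.1(c) bounds the cost of Algorithm 1. If $c$ is accepted, the missed blocks contain at most $\pi-1$ arms. They are sorted with probability $1/\ell$, at $O(\ell/\gamma^2)$ duels per arm. Another arm is accepted with probability at most $N^{-10}$. The whole request therefore obeys the bound in Lemma 3.1(c).

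The clean requests form a play of the listing game. Its adversary simulates the stream and the noisy duels, and ends the game after the first round with an abort or a false record. That last round is completed in the game with truthful feedback. The third case thus contributes $O((\Phi+1)/\gamma^2)$, which proves the claim.

**Summing over runs.** Let $s_0$ be the first $s\ge2$ with $3\cdot2^{-s}\le\Delta$. By Lemma 3.1(d) and Proposition 3.2, a run with $s\ge s_0$ ever aborts with probability at most $N^2(N^{-10}+N^{-9})\le1/8$. Hence run $s\ge s_0$ is reached with probability at most $8^{-(s-s_0)}$, and almost surely every request is answered.

Run $s$ has expected regret $O(4^s(\Phi+N\ell))$ when reached. Since $4^{s_0}=O(\Delta^{-2})$, summing gives the regret bound. The same summation applied to (3) and (4) gives (1). ∎

### A.3 Proof of Theorem 3.5

Whenever $\pi\ge2$, recording the best arm at least halves the number of linear extensions. This happens at most $\log_2N!\le N\ell$ times. In every round,

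$$\pi\le1+k_{10}+2\sum_{\text{missed levels }i}k_i.$$

Let $M_i$ be the number of misses at level $i$. Since $k_{10}=O(\ell)$, it remains to prove

$$\mathbb E\sum_ik_iM_i=O(N\ell^2).\tag{5}$$

Only levels with $k_i<N$, and hence $i<\ell$, occur.

**Step 1: cells.** Let

$$\mathcal A=\{2^r:r\ge1\}\cup\{3\cdot2^r:r\ge0\}=\{2,3,4,6,8,12,\ldots\}.$$

Consecutive elements have ratio at most $3/2$, and $\sum_{\alpha\in\mathcal A}1/\alpha<2$. For level $i$, take the largest $\alpha\in\mathcal A$ with $5\alpha\le i$. Set $b=2^\alpha$ and $j=2^{4\alpha}$. Since $i<7.5\alpha$,

$$jb\le2^i,\qquad j^2\ge2^{16i/15}.\tag{6}$$

For the analysis, number the arms $0,\ldots,N-1$ from worst to best. A *cell* for $\alpha$ is the set of arms in an interval $[mb^r,(m+1)b^r)$, for integers $m\ge0$ and $0\le r<\lceil\ell/\alpha\rceil$. Each arm belongs to at most $2\ell/\alpha$ cells. The base-$b$ expansion of the number of $c$ partitions the arms worse than $c$ into at most $b\ell$ cells.

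For an arm $u$ in a cell $I$, define two properties of the pair $(u,I)$:

- It is *supported* if some sorted block contains $u$ and at least $j$ better arms of $I$.
- It is *covered* if at least $j^2/2$ arms $v\in I$ satisfy $v\succ_Gu$.

Both properties persist once acquired. Call the acquisition of either a *promotion*. For fixed $\alpha$ there are at most $4N\ell/\alpha$ promotions in the whole game.

Consider a missed block $B$ at level $i$. Each $u\in B$ lies in one cell $I_u$ of the partition below $c$. Call $u$ supported or covered if $(u,I_u)$ has that property at the start of the round. Call the miss *fresh* if more than $k_i/48$ members of $B$ are uncovered. Let $F_i$ count the fresh misses at level $i$.

**Step 2: sorting a fresh miss yields at least $k_i/96$ promotions.**

Two different sorted blocks share at most one arm. Blocks from the same round are disjoint. For different rounds, the earlier block was already a chain when the later one was chosen as an antichain.

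Fix a cell $I$ of the partition and consider the uncovered members of $B\cap I$. Among those that are unsupported, all but the best $j$ become supported when $B$ is sorted.

Now consider those that are supported. If there are more than $j$, let $w_1,\ldots,w_j$ be the best $j$. Their supporting blocks are distinct, because the $w_r$ were incomparable. From the supporting block of each $w_r$, choose $j$ arms of $I$ better than $w_r$. The union of these sets has size at least

$$j^2-\binom j2\ge\frac{j^2}2.$$

After sorting, every remaining member of this group is known to lie below every $w_r$, and hence below the whole union. It becomes covered.

Thus all but $2j$ uncovered members per cell receive a promotion. By (6), the number of promotions is at least

$$k_i/48-2jb\ell\ge k_i/96.$$

Blocks in the same round are disjoint, so no promotion is counted twice. The total size of the fresh missed blocks that are sorted is therefore at most

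$$96\sum_{\alpha\in\mathcal A}\frac{4N\ell}\alpha\le768N\ell.$$

Freshness is determined before the sorting coin is tossed, and the coin succeeds with probability $1/\ell$. Hence

$$\mathbb E\sum_ik_iF_i\le768N\ell^2.\tag{7}$$

**Step 3: every miss lowers the total weight.** A missed block consists of $k_i/6$ groups of six. For each group, less than half of the weight ranks $c$ above all its members. An expert that does not fail ranks $c$ above at least $k_i/6-k_i/24$ entire groups, which is three quarters of them. Such experts therefore carry at most $2/3$ of the weight.

So each miss multiplies the total level-$i$ weight by at most $5/6$. The initial total is at most $\sum_mN^m(2N)^{-m}\le2$. Every expert with $m$ landmarks and $f$ failures at level $i$ thus satisfies

$$M_i\ln(6/5)\le(1+f)\ln2+m\ln(2N).\tag{8}$$

**Step 4: a sparse expert handles most other misses.** Fix a complete play of the game and a level $i$. Form a set $V$ by including each arm independently with probability $16/j^2$. Let $\sigma$ list $V$ in increasing true order. This randomness is introduced after the play, so the adversary cannot depend on it.

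Consider a miss that is not fresh, and a covered member $u$ of its block. With probability at least $1-e^{-8}$, some $v\in V\cap I_u$ satisfies $v\succ_Gu$. Every landmark $v'\succeq_Gc$ satisfies $v'\succeq c\succ v$. Hence $h_\sigma(u)<h_\sigma(c)$, and $\sigma$ ranks $c$ above $u$.

For $\sigma$ to fail, more than $k_i/48$ covered members must have no such $v$. By Markov's inequality, this has probability at most $48e^{-8}$. Averaging (8) over $V$ gives

$$M_i\big(\ln(6/5)-48e^{-8}\ln2\big)\le(1+F_i)\ln2+\frac{16N\ln(2N)}{j^2}.$$

The coefficient on the left exceeds $1/6$. By (6),

$$k_iM_i\le6k_i+6k_iF_i+O\big(N\ell^2\,2^{-i/15}\big).$$

Summing over levels, with $\sum_ik_i\le2N$ and (7), proves (5). ∎

### A.4 Proof of Theorem 3.7

We keep the block sizes of Algorithm 3 and change the experts. We use the following sampling theorem [4, 13]. Given a convex body by a membership oracle, together with inscribed and circumscribed balls, one can sample within total variation $\varepsilon$ of its uniform distribution. The time is polynomial in the dimension, the ratio of the radii and $1/\varepsilon$.

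**Landmark families.** Fix a level $i$ with $k=k_i<N$. At the start, draw a family $\mathcal V$ of $N^3$ independent sets. Each contains every arm independently with probability $\rho=40\cdot2^{-i}$.

Cut an ordered $k$-tuple of distinct arms into consecutive segments of length $2^{i-2}$. Say that $V$ *splits* the tuple if at most $k/192$ of its arms lie in segments disjoint from $V$. By Markov's inequality, a random $V$ does not split it with probability at most $192e^{-10}<0.01$.

There are at most $N^N$ tuples. Chernoff bounds and a union bound show that, with probability $1-O(N^{-5})$, two facts hold at all levels. Every tuple is split by at least 95% of $\mathcal V$, and the average size of a set in $\mathcal V$ is at most $2\rho N$.

**Convex bodies.** Call $y\in[0,2N]^V$ *feasible* if $y_v\ge y_{v'}+1$ whenever $v,v'\in V$ and $v\succ_Gv'$. Define the ceiling and floor of an arm by

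$$h_u(y)=\min\big(\{2N\}\cup\{y_v:v\in V,\ v\succeq_Gu\}\big),$$
$$f_u(y)=\max\big(\{0\}\cup\{y_v:v\in V,\ u\succeq_Gv\}\big).$$

On the feasible set, the *width* $1+h_u-f_u$ is concave and lies in $[1,2N+1]$. The geometric mean $g(y)$ of the $N$ widths has the same properties. With $d=\lceil N/k\rceil$, the set

$$K_V=\{(y,z):y\text{ feasible},\ z\in[0,g(y)]^d\}$$

is therefore convex. It only shrinks as relations are recorded.

Take any linear extension, with ranks $r(v)\in\{0,\ldots,N-1\}$. Then $K_V$ contains the unit cube given by $y_v\in[2r(v),2r(v)+1]$ and $z\in[0,1]^d$. So the sampling theorem applies, and

$$0\le\ln\operatorname{vol}K_V\le(|V|+d)\ln(2N+1).\tag{9}$$

**The rule.** A random expert is obtained by drawing $V$ uniformly from $\mathcal V$ and $(y,z)$ uniformly from $K_V$. It ranks arms by decreasing $h_u(y)$, breaking ties by index. In each round, sample polynomially many experts. Form the block from their rankings as in Algorithm 3, finding each group of six by exhaustive search.

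Choose the first arm by sampling the polytope $\{x\in[0,1]^N:x_u\ge x_v\text{ if }u\succ_Gv\}$ and taking the most frequent best arm of $U$. A uniform point of this polytope induces a uniform linear extension.

Each level has at most $N^7$ events of the form "this arm is ranked above these six". With polynomial sample sizes, all their frequencies, and all best-arm frequencies, are accurate to $0.02$ throughout the game with probability $1-O(N^{-5})$. Assume this event and the two facts about $\mathcal V$.

Every round with $\pi\ge2$ then removes at least a third of the linear extensions, so there are $O(N\ell)$ such rounds. At a miss, the counting in Step 3 of A.3 shows that a random expert fails with probability at least $1-0.52/0.75>0.3$. With probability at least $1/4$, it fails and its set $V$ splits the block in its true order.

**Volume decrease.** Fix such an expert $(V,y)$. Suppose that the block is sorted and that $y$ remains feasible. Let $q_0>\cdots>q_m$ be the $y$-values of the block's landmarks, and put $D_r=q_0-q_r$. Feasibility implies that the old ceiling of $c$ was at least $q_0$. Since the expert failed, more than $k/24$ members of the block had old ceiling at least $q_0$.

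Read the block from best to worst and cut it just before each landmark. This gives an initial piece and pieces $0,\ldots,m$. Call piece $r$ *ordinary* if $1\le r<m$ and $D_{r+1}\le2D_r$. Since $1\le D_r\le2N$ for $r\ge1$, at most $\ell+4\le2\ell$ pieces are not ordinary. Each piece meets at most two segments that contain a landmark. The pieces that are not ordinary therefore hold at most

$$k/192+2\ell\cdot2\cdot2^{i-2}=k/96$$

arms.

Hence more than $k/32$ arms with old ceiling at least $q_0$ lie in ordinary pieces. For such an arm in piece $r$, let $f\in[q_{r+1},q_r]$ be its new floor. Its new width is at most $x=1+q_r-f\le2D_r$. Its old width was at least $1+q_0-f=x+D_r$. Its width is thus multiplied by at most $2/3$.

It follows that the fibre volume $g(y)^d$ is multiplied by at most $(2/3)^{1/32}$. If $y$ becomes infeasible, the fibre disappears. Averaging over $V$ gives

$$\mathbb E_V\frac{\operatorname{vol}K_V^{\rm new}}{\operatorname{vol}K_V^{\rm old}}\le1-\tfrac14\big(1-(2/3)^{1/32}\big).$$

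By Jensen's inequality, each sorted miss lowers $\mathbb E_V\ln\operatorname{vol}K_V$ by a positive constant. By (9), there are $O(N\ell2^{-i})$ sorted misses at level $i$. Over all levels, the sorted blocks have total size $O(N\ell^3)$.

On the excluded event, which has probability $O(N^{-5})$, this size and the total cost are both $O(N^3)$. Each missed block is sorted with probability $1/\ell$, so $\mathbb E\sum_ik_iM_i=O(N\ell^4)$. The opening paragraph of A.3 gives the cost bound, and Theorem 3.3 gives the rest. ∎

### A.5 Proof of Theorem 4.1

For even $k$, put $q=2k+2$, $W=q^{2k}$ and $N_0=4k^2W$. Take the largest even $k$ with $N_0\le N$. Then $k=\Theta(\log N/\log\log N)$, and we may assume $k\ge1024$. We first construct a random order and stream on $N_0$ arms.

**An auxiliary token system.** Tokens belong to cohorts $j=1,\ldots,k$. Each token has a shrinking real interval, its *window*. There are $k$ phases. In phase $s$, cohort $j$ has unit $e_j=q^{k+j-s}$. We maintain the following invariant:

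> At the start of a phase, for every cohort $j$ and integer $h$, exactly $2k$ tokens of that cohort have window $(h-qe_j,h)$.

These tokens start the phase *active*, with *pointer* $h-e_j$. A phase consists of $k$ steps. In each step, do the following for every integer $\theta$:

1. By a fixed rule, select $k$ active tokens with pointer $\theta$ from each cohort. Arrange them in $k$ disjoint sets, each with one token per cohort.
2. Draw an independent uniform permutation $z$ of $[k]$. In the $m$-th set, declare the token of cohort $z(m)$ the *winner*. It becomes inactive for the rest of the phase.

At the end of the step, every active token of cohort $j$ lowers its pointer by $2e_j$. At the end of the phase, a token with last pointer $\theta$ receives window $(\theta,\theta+e_j)$. This lies inside its previous window.

In step $r$, each cohort has $2k-r+1\ge k$ active tokens at every pointer, so the selection is possible. At the end of the phase, each cohort has $k$ winners and $k$ other tokens at every pointer. Since the units are then divided by $q$, the invariant is preserved.

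After the last phase, give every token the midpoint of its window as its value.

Consider a set formed at pointer $\theta$. Its winner has value above $\theta$. A losing token of cohort $j$ ends the phase with pointer between $\theta-2ke_j$ and $\theta-2e_j$. Its value therefore lies in $(\theta-qe_j,\theta-e_j)$. Since $e_{j+1}=qe_j$, the set is ordered as follows: *the winner first, then the other tokens by increasing cohort index.*

**The finite instance.** The arms are the $N_0$ tokens whose initial right endpoint lies in $\{1,\ldots,2W\}$. Order them by value, breaking ties arbitrarily, and let all gaps equal $\Delta$. Every pointer of a token lies in its initial window, which has length at most $W$. Hence every set formed at a pointer $\theta\in\{1,\ldots,W\}$ consists of arms.

For each phase, each step and each such $\theta$, in that order, request the first $k/2$ sets. This gives $k^3W/2=kN_0/8$ requests.

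Consider the $m$-th set at a given step and pointer. Condition on all permutations from earlier steps, the other permutations of this step, and $z(1),\ldots,z(m-1)$. These data determine the current set, all earlier requests, and the orders inside the earlier requests. Thus, even given the learner's history, the current winner is uniform on a set $Z$ of at least $k/2$ arms.

**The cost of one request.** Let $n=\lfloor k/(2048\Delta^2)\rfloor$. Observe the request until it ends or the learner asks for more than $n$ duels. Let $P_v$ be the law of this observation when $v\in Z$ is the winner. Let $P_0$ be its law when the set is ordered by cohort alone. Let $T_v$ count the observed duels containing $v$. Then $\sum_vT_v\le2n$, and $P_v$ differs from $P_0$ only through duels containing $v$.

If $\Delta\le1/4$, each such duel contributes at most $16\Delta^2$ to the relative entropy. The chain rule, Pinsker's inequality and Jensen's inequality give

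$$\frac1{|Z|}\sum_{v\in Z}\operatorname{TV}(P_0,P_v)\le4\Delta\sqrt{n/|Z|}\le\frac18.$$

If $\Delta>1/4$, couple the two processes until $v$ is first used. This gives $\operatorname{TV}(P_0,P_v)\le\mathbb E_0T_v$, whose average is at most $2n/|Z|\le1/8$.

Let $A_v$ be the event that $T_v\ge n/2$ or that the learner answers $v$ within $n$ duels. At most five of these events hold at once. Hence

$$\frac1{|Z|}\sum_{v\in Z}P_v(A_v)\le\frac5{|Z|}+\frac18\le\frac14.$$

Suppose that $v$ is the winner, the answer is correct and $A_v$ does not occur. Then the learner uses more than $n$ duels, and more than $n/2$ of the first $n$ omit $v$. Unconditionally, this has probability at least $3/4-1/4=1/2$. Every request therefore has expected regret at least $n/4$.

Finally, run $\lfloor N/N_0\rfloor$ independent copies on disjoint arms, one after another, and extend their orders to a total order of $[N]$. The expected regret is at least

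$$\Big\lfloor\frac N{N_0}\Big\rfloor\cdot\frac{kN_0}8\cdot\frac n4=\Omega\!\left(\frac{Nk^2}{\Delta^2}\right).$$

The construction does not depend on the learner's actions. Some fixed order and stream therefore attain this bound. ∎
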